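# Flipped blurring matrices with reflective and anti-reflective boundary conditions: a sharp phase threshold for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrari, Furci and Serra-Capizzano support the use of GMRES and MINRES on flipped blurring systems with reflective or anti-reflective boundary conditions by showing that the matrices are symmetric up to a spectrally negligible term. We study how far this can be upgraded to a bound on the worst-case number of iterations, for a fixed finitely supported point spread function (PSF) with symbol $f$. For $n\times n$ images and bounded condition numbers, flipped GMRES needs $O(1)$ steps if $f$ has no zeros and $|\arg f|\le\pi/4$. This angle is optimal. For $d=2,3$ and every $\varepsilon>0$ we construct a nonnegative $d$-dimensional PSF, with $|\arg f|<\pi/4+\varepsilon$ and bounded condition numbers, for which any fixed residual reduction takes $O(1)$ steps without flipping and $\Theta(n^{d-1})$ steps with flipping. No fixed PSF with bounded condition numbers gives a larger order. The lower bound covers MINRES, and it persists under the absolute value preconditioner with the same boundary conditions.

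**Keywords:** Krylov methods, lower bounds, flipped matrices, Toeplitz plus Hankel operators, image deblurring. 65F10, 65F08, 47B35, 94A08.

## 1. Introduction

Reversing the rows of a real multilevel Toeplitz matrix makes it symmetric. Pestana and Wathen [15] used this fact to solve nonsymmetric Toeplitz systems by MINRES, and the eigenvalue distribution of the flipped matrices was then identified; see [5, 13]. In that setting flipping is safe, because a bounded condition number gives a number of iterations independent of the matrix size.

Donatelli, Ferrari and Gazzola [4] brought the technique to image deblurring. With the more accurate reflective [14] and anti-reflective [16] boundary conditions (BCs), the flipped matrix is no longer symmetric. Ferrari, Furci and Serra-Capizzano [6, Theorem 4] showed that its eigenvalues are still distributed as $\pm|f|$, with a strong cluster in dimension one. They offer this as a justification for MINRES and GMRES, report good reconstructions, and leave finer spectral information and the preconditioned case open.

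In this paper we ask whether flipping remains safe under these BCs. The answer depends on the phase of $f$. For well-conditioned two-dimensional problems it is safe when $f$ has no zeros and $|\arg f|\le\pi/4$ (Theorem 1). For every larger angle and $d=2,3$, there is a single nonnegative PSF, with bounded condition numbers, whose worst-case GMRES iteration counts on $n^d$ pixels are the following (Theorem 2).

| BCs | without flipping | with flipping |
|---|---|---|
| zero, periodic | $O(1)$ | $O(1)$ |
| reflective, anti-reflective | $O(1)$ | $\Theta(n^{d-1})$ |

The last entry has the order of the number of boundary pixels. It is unchanged by the preconditioner generated by $|f|$ with the same BCs, although all but $O(n^{d-1})$ eigenvalues then equal $\pm1$. The cause is a family of boundary eigenvalues that encircles the origin and is invisible to the distribution.

Several earlier results are related. Circulant-like multilevel preconditioners in general leave many outliers [17], but counting outliers does not bound the iterations from below. Every convergence curve occurs for some matrix with a given spectrum [8], and lower bounds for low-rank perturbations of normal matrices are given in [10]. The role of an angular gap in the spectrum is quantified in [3]. The results in [3, 8, 10] concern general matrices, whereas here the whole matrix-sequence, including its boundary correction, is dictated by one PSF. We know of no earlier iteration lower bound, or phase threshold, for these flipped matrices. Upper bounds under low-rank perturbations are known [2, 11], and Item a) of Theorem 1 also follows from [2]. Our analysis at the boundary uses the Toeplitz plus Hankel operators studied by Basor and Ehrhardt [1].

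Section 2 fixes the notation and gives two tools for Krylov methods. Section 3 studies the BCs and shows how to prescribe boundary eigenvalues. The main theorems are in Section 4, and Section 5 lists open questions.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\iota^2=-1$. The positive constants $c,C$ may change from line to line. They may depend on the PSF, but not on the size $n$ or the iteration index $k$. Statements about matrix-sequences are meant for all sufficiently large $n$, and arithmetic is exact.

### 2.1. Blurring matrices and iteration counts

A PSF is a real array $(h_{\mathbf s})$ supported in $\{-m,\dots,m\}^d$ and independent of $n$. Its symbol and blurring matrices are
$$f(\boldsymbol\theta)=\sum_{\mathbf s}h_{\mathbf s}e^{\iota\langle\mathbf s,\boldsymbol\theta\rangle},\qquad (A_n^{BC}(f)u)_{\mathbf j}=\sum_{\mathbf s}h_{\mathbf s}u_{\mathbf j-\mathbf s},\quad \mathbf j\in\{1,\dots,n\}^d .$$
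Here $u$ is extended one axis at a time: by zero (Z), periodically (P), or by one of the rules
$$\begin{aligned}
&\text{(R)}&& u_{1-j}=u_j, && u_{n+j}=u_{n+1-j},\\
&\text{(AR)}&& u_{1-j}=2u_1-u_{1+j}, && u_{n+j}=2u_n-u_{n-j}.
\end{aligned}$$
These matrices have bounded entries and couple only pixels at distance at most $m$ in the maximum norm, so their norms are bounded. The backward identity $Y_n$ reverses all the axes.

**Definition 1.** The sequence $\{A_n\}_n$ is *stable* if $\|A_n^{-1}\|\le C$. A PSF is *transversally symmetric* if $f$ is even in each of $\theta_2,\dots,\theta_d$.

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. For a real system $Bu=\mathbf b$ and zero initial guess, the $k$-th GMRES residual has norm
$$r_k(B,\mathbf b)=\min_{p\in\mathcal P_k}\|p(B)\mathbf b\|.$$

**Definition 2.** For $0<\eta<1$, $\operatorname{it}(B,\eta)$ is the least $k$ such that $r_k(B,\mathbf b)\le\eta\|\mathbf b\|$ for all real $\mathbf b$.

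This number is unchanged when $B$ is rescaled, and $\operatorname{it}(B,\eta)\le2\operatorname{it}(B^2,\eta)$.

### 2.2. Tools for Krylov methods

The first lemma treats the resolvent as a meromorphic function, in the spirit of [11].

**Lemma 1.** *Let $B$ be a real matrix with $\|B\|,\|B^{-1}\|\le K$. Suppose that $\|(B+x)u\|\ge\|u\|/K$ for all $x\ge0$ and all $u$ in a real subspace $V$ of codimension $r$. Then*
$$\operatorname{it}(B,\eta)\le C\,(1+r+\log(1/\eta)),$$
*where $C$ depends only on $K$.*

**Proof.** Let the columns of $W$ be an orthonormal basis of $V$, and let $\Omega_j$ be the open $j\delta$-neighbourhood of $[-K-2,0]$ in $\mathbb C$. The matrix $H(z)=W^T(B^T-z)(B-z)W$ satisfies $H(z)\ge K^{-2}I$ on this segment. Hence $H(z)^{-1}$ is holomorphic and bounded near $\overline{\Omega}_3$ for some $\delta=\delta(K)<1/3$. Put
$$S(z)=WH(z)^{-1}W^T(B^T-z),\qquad N(z)=I-S(z)(B-z).$$
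Since $N(z)$ vanishes on $V$, its rank is at most $r$. Moreover
$$\big(S(z)+N(0)B^{-1}\big)(B-z)=I+G(z),\qquad G(z)=N(0)(I-zB^{-1})-N(z).$$
We have $G(0)=0$, $\|G(z)\|\le C$ and $\operatorname{rank}G(z)\le2r$. Thus at most $2r$ singular values of $I+G(z)$ exceed $1$. For $\Delta=\det(I+G)$, the adjugate formula gives
$$\Delta(0)=1,\qquad|\Delta(z)|\le C^r,\qquad\|\Delta(z)(B-z)^{-1}\|\le C^{r+1}\quad\text{on }\overline{\Omega}_3,$$
where $\Delta(z)(B-z)^{-1}$ is holomorphic.

By Jensen's formula, after a conformal map of $\Omega_3$ onto a disc, $\Delta$ has at most $Cr$ zeros in $\Omega_2$. Let $\Pi$ be the monic polynomial with these zeros, and put $\Delta_0=\Delta/\Pi$. Then $|\Pi|\le C^r$ for $|z|\le K+3$, and $|\Pi|\ge C^{-r}$ on $\partial\Omega_3$. The maximum principle gives $|\Delta_0|\le C^r$ on $\Omega_3$.

Since $\Delta_0(0)\Pi(0)=1$, both factors have modulus at least $C^{-r}$. Harnack's inequality for $\log(C^r/|\Delta_0|)$ on $\Omega_2$ then gives $|\Delta_0|\ge C^{-r}$ on $\overline\Omega_1$. Therefore $\Pi(z)(B-z)^{-1}$ is holomorphic on $\Omega_2$ and bounded by $C^{r+1}$ on $\overline\Omega_1$.

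Let $\mathcal K=\{|z|\le K+1\}\setminus\Omega_1$. The complement of $\mathcal K\cup\{0\}$ is connected. Runge's theorem gives a polynomial $q$, depending only on $K$, with $q(0)=1$ and $|q|\le1/2$ on $\mathcal K$. In the Cauchy integral for $\Pi(B)q(B)^l$, move the contour from $|z|=K+1$ to $\partial\mathcal K$. For $p=\Pi q^l/\Pi(0)$ this yields $\|p(B)\|\le C^{r+1}2^{-l}$. Taking the real parts of the coefficients of $p$ does not increase this norm, and the claim follows. ∎

The second lemma adapts the minimax argument known for normal matrices [7, 12].

**Lemma 2.** *Let the real matrix $B$ have mutually orthogonal real invariant subspaces $E_j$, and let $\lambda_j\in\mathbb C$ be one eigenvalue of $B|_{E_j}$. For every $k$ there is a real unit vector $\mathbf b$ with*
$$r_k(B,\mathbf b)\ge\inf_{p\in\mathcal P_k}\max_j|p(\lambda_j)|.$$

**Proof.** There is a unit vector $u_j\in E_j$ with $\|p(B)u_j\|\ge|p(\lambda_j)|$ for all real $p$. If $\lambda_j$ is real, take an eigenvector. Otherwise an eigenvector $v$ has linearly independent real and imaginary parts, and we can scale it so that
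$$1=\|\operatorname{Re}v\|=\min_{\vartheta\in\mathbb R}\|\operatorname{Re}(e^{\iota\vartheta}v)\|.$$
Then $u_j=\operatorname{Re}v$ works, because $p(B)u_j=\operatorname{Re}(p(\lambda_j)v)$.

For a probability vector $(\nu_j)$ and $\mathbf b=\sum\sqrt{\nu_j}\,u_j$, orthogonality gives $\|p(B)\mathbf b\|^2\ge\sum\nu_j|p(\lambda_j)|^2$. The right side is continuous, convex in $p$, and linear in $\nu$, which ranges over a compact simplex. By the minimax theorem [18], $\max_\nu\inf_p$ equals $\inf_p\max_\nu$. ∎

## 3. Reflective and anti-reflective boundary conditions

From now on, $A_n$ without a superscript stands for either $A_n^{\rm R}$ or $A_n^{\rm AR}$.

### 3.1. Algebraic structure

The following facts come directly from the extension rules. For the second and the fourth see also [14, 16].

1. We have $Y_nA_n(f)Y_n=A_n(\bar f)$, and hence
$$(Y_nA_n(f))^2=A_n(\bar f)A_n(f).\tag{1}$$

2. If $g$ is even in every variable, convolution with its coefficients preserves both extension rules. Hence $A_n(fg)=A_n(f)A_n(g)$.

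   Let $Q_n=A_n(\cos\theta)$ in one dimension. For R it is symmetric with spectrum in $[-1,1]$. For AR its first and last rows are those of the identity, and its central block is symmetric with spectrum in $[-1,1]$. In both cases $(z-Q_n)^{-1}$ is bounded, uniformly in $n$, on compact sets disjoint from $[-1,1]$. Since $A_n(g)$ is a polynomial in copies of $Q_n$ acting on the different axes, it is invertible when $g>0$.

3. In one dimension, the difference $(Du)_j=u_{j+1}-u_j$ of an anti-reflective extension is a reflective extension. Thus
$$DA_n^{\rm AR}(f)=A_{n-1}^{\rm R}(f)D,\qquad DY_n=-Y_{n-1}D.\tag{2}$$

4. For $1\le j\le n-2$ put
$$\begin{aligned}
&\text{(R)}&&\vartheta_j=\pi j/n,&& e_j=\big(\cos((i-\tfrac12)\vartheta_j)\big)_{i=1}^n,\\
&\text{(AR)}&&\vartheta_j=\pi j/(n-1),&& e_j=\big(\sin((i-1)\vartheta_j)\big)_{i=1}^n.
\end{aligned}$$
These vectors are orthogonal, satisfy $Y_ne_j=\pm e_j$, and are extended by their defining formulas. So the subspaces $E_{\mathbf j}=\mathbb R^n\otimes e_{j_2}\otimes\dots\otimes e_{j_d}$ are mutually orthogonal. For a transversally symmetric PSF they are invariant, with
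$$A_n(f)|_{E_{\mathbf j}}=A_n\big(f(\cdot,\vartheta_{j_2},\dots,\vartheta_{j_d})\big),\qquad Y_n|_{E_{\mathbf j}}=\pm Y_n,\tag{3}$$
where the matrices on the right are one-dimensional.

### 3.2. Half-line operators

For a bounded univariate symbol $\phi$, let $M(\phi)$ act on $\ell^2(\mathbb N)$ by reflective extension, convolution and restriction. Then $\|M(\phi)\|\le\sqrt2\|\phi\|_\infty$, and $M(\phi g)=M(\phi)M(g)$ for even $g$.

We use the following fact from [1]: *$M(e^{a})$ is invertible for every smooth periodic $a$.* Indeed, $a=a_-+a_e$, where $a_e$ is even and $a_-$ has only negative frequencies. Both factors in $M(e^a)=M(e^{a_-})M(e^{a_e})$ are inverted by changing the sign of the exponent, the first being a triangular Toeplitz operator.

For a trigonometric polynomial $f$ we write $M^{\rm R}(f)=M(f)$, and define $M^{\rm AR}(f)$ in the same way with the anti-reflective extension.

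**Lemma 3.** *Let $f$ be a univariate trigonometric polynomial with complex coefficients and $\operatorname{Re}f>0$. Let $x\ge0$ and $BC\in\{\rm R,AR\}$. Then $M^{BC}(f)+x$ is bounded below. If $|\arg f|\le\pi/4$, then $M^{BC}(\bar f)M^{BC}(f)+x$ is also bounded below.*

**Proof.** The two operators are finite-rank perturbations of the invertible Toeplitz operators with symbols $f+x$ and $|f|^2+x$. It therefore suffices to prove injectivity. Since $DM^{\rm AR}(f)=M(f)D$ and $D$ is injective on $\ell^2(\mathbb N)$, it suffices to treat R. The fact quoted above settles the first operator, and also the second when $x=0$.

Let $x=s^2$ with $s>0$, and let $u$ be in the kernel. With $v=M(f)u/s$ we have $M(\bar f)v=-su$. Extend $u,v$ reflectively and form the even functions $\hat u=\sum_{j\in\mathbb Z}u_je^{\iota(j-1/2)\theta}$ and $\hat v$. Then $f\hat u-s\hat v$ and $\bar f\hat v+s\hat u$ contain only negative frequencies.

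Put $f^\sharp(\theta)=f(-\theta)$. Replacing $\theta$ by $-\theta$ shows that $f^\sharp\hat u-s\hat v$ and $\overline{f^\sharp}\hat v+s\hat u$ contain only positive frequencies. Hence, in $L^2(-\pi,\pi)$,
$$0=\langle f\hat u-s\hat v,\,f^\sharp\hat u-s\hat v\rangle+\langle\bar f\hat v+s\hat u,\,\overline{f^\sharp}\hat v+s\hat u\rangle .$$
The mixed terms in the integrand add up to $2\iota s\operatorname{Im}\big((f^\sharp-f)\hat u\overline{\hat v}\big)$. Taking real parts gives
$$0=\int_{-\pi}^{\pi}\big(\operatorname{Re}(f\overline{f^\sharp})+s^2\big)\big(|\hat u|^2+|\hat v|^2\big)\,d\theta .$$
The arguments of $f$ and $f^\sharp$ differ by at most $\pi/2$, so $\operatorname{Re}(f\overline{f^\sharp})\ge0$. Thus $u=0$. ∎

A standard partition of unity transfers this to the cube $\{1,\dots,n\}^d$.

**Lemma 4.** *Let $f$ be the symbol of a $d$-dimensional PSF with $\operatorname{Re}f>0$. Let $B_n=A_n(f)$, or assume $|\arg f|\le\pi/4$ and let $B_n=A_n(\bar f)A_n(f)$. There are $c,L_0>0$ such that*
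$$\|(B_n+x)u\|\ge c\|u\|\qquad(x\ge0)$$
*whenever $u$ vanishes at every pixel lying within distance $L_0$ of two different faces. The constants are uniform over compact families of such symbols of bounded degree.*

**Proof.** The claim is clear for $x\ge1+\sup_n\|B_n\|$, so let $x$ range over a compact interval.

Suppose first that the support of $u$ is farther than $3m$ from all faces but one. Then $B_n$ acts on $u$ as the corresponding half-space operator. The Fourier transform along that face decomposes this operator into a compact family of the operators of Lemma 3. Their lower bounds are positive and continuous in the parameters, so $\|(B_n+x)u\|\ge c_1\|u\|$.

In general, let $\chi(y)=\cos(\pi y/2)$ on $[-1,1]$ and $\chi=0$ elsewhere. For $\mathbf a\in\mathbb Z^d$ put $\chi_{\mathbf a}(\mathbf j)=\prod_i\chi(j_i/L-a_i)$. Then $\sum_{\mathbf a}\chi_{\mathbf a}^2=1$. Since $B_n$ is banded with bounded entries,
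$$\sum_{\mathbf a}\|(\chi_{\mathbf a}B_n-B_n\chi_{\mathbf a})u\|^2\le C^2L^{-2}\|u\|^2 .$$
With $L_0=2L+3m$, the first case applies to every $\chi_{\mathbf a}u$. The triangle inequality in $\ell^2$ gives $\|(B_n+x)u\|\ge(c_1-C/L)\|u\|$, and we take $L$ large. ∎

### 3.3. Prescribing two boundary eigenvalues

Beyond $\pi/4$ there is room for a phase jump larger than $\pi/2$. The effect of jumps on the Fredholm property of $M(\phi)$ is described in [1, Section 7]. We smooth four such jumps, which makes $M(\phi)^{-1}$ large and nearly of rank two. Small rotations of the phase at the jumps then control two eigenvalues.

Let $\mathcal T=[-1,1]^2$.

**Lemma 5.** *For every $\varepsilon>0$ there are $\rho\in(0,1/10)$, $\varepsilon_0\in(0,1/2)$ and a continuous real function $\psi(\theta,t)$, $t\in\mathcal T$, with the following properties. The function $\psi$ is odd and $2\pi$-periodic in $\theta$, and $|\psi|<\pi/4+\varepsilon$. If $\phi$ has real Fourier coefficients and $\|\phi-e^{\iota\psi(\cdot,t)}\|_\infty\le\varepsilon_0$, then the spectrum of $\rho^{-2}M(\bar\phi)M(\phi)$ in $|\omega|\le9$ consists of two eigenvalues, counted with algebraic multiplicity. They are the roots of a real polynomial $\omega^2-\alpha\omega+\beta$ with*
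$$|\alpha-4t_1|<\tfrac1{10},\qquad|\beta-1-t_2/2|<\tfrac1{10}.\tag{4}$$

**Proof.** *Step 1: an inversion formula.* Identify $u\in\ell^2(\mathbb N)$ with $\sum u_j\cos((j-\frac12)\theta)\in L^2(0,\pi)$. Let $U$ be the unitary operator that sends $\sin((j-\frac12)\theta)$ to $\cos((j-\frac12)\theta)$. For $\phi$ with real coefficients, the addition formula for the cosine gives
$$M(\phi)=\operatorname{Re}\phi+U\operatorname{Im}\phi,\tag{5}$$
where functions act by multiplication. By Abel summation, the kernel of $U$ off the diagonal is
$$\mathcal U(\theta,\theta')=\frac2\pi\sum_{j\ge1}\cos((j-\tfrac12)\theta)\sin((j-\tfrac12)\theta')=\frac2\pi\,\frac{\cos(\theta/2)\sin(\theta'/2)}{\cos\theta-\cos\theta'}.\tag{6}$$

Let $\Phi$ be holomorphic and zero-free near the closed unit disc, and positive on $[-1,1]$. Write $\Phi(e^{\iota\theta})=we^{\iota\psi}$ with $\psi=\operatorname{Im}\log\Phi$. We claim that
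$$M(e^{\pm\iota\psi})^{-1}=\cos\psi\mp w^{\mp1}Uw^{\pm1}\sin\psi.\tag{7}$$

The derivation is Carleman's method for singular integral equations. The functions $Uy+\iota y$ with $y$ real are exactly the series $\sum_{j\ge1}y_je^{\iota(j-1/2)\theta}$ with real square-summable coefficients. Multiplication by $\Phi$ preserves this class. If $u$ is real and $v=M(e^{\iota\psi})u$, then (5) shows that
$$v-e^{-\iota\psi}u=U(u\sin\psi)+\iota u\sin\psi$$
belongs to the class. So does $we^{\iota\psi}v-wu$, which means that $wv\cos\psi-wu=U(wv\sin\psi)$. This proves (7) with the upper signs. For the lower signs use $1/\Phi$.

If $|\psi|\le\psi_0<\pi/4$, then (5) gives $\|M(e^{\pm\iota\psi})u\|\ge(\cos\psi_0-\sin\psi_0)\|u\|$. In this case (7) yields a bound of Helson–Szegő type [9]:
$$\|w^{\mp1}Uw^{\pm1}\sin\psi\|\le1+(\cos\psi_0-\sin\psi_0)^{-1}.\tag{8}$$

*Step 2: the phase.* Fix $0<\kappa<\min(1/8,\varepsilon/2)$ and put $\gamma=\frac12+\kappa$. In this proof only, $\theta_1<\theta_2<\theta_3<\theta_4$ denote the points of $(0,\pi)$ with cosines $\frac34,\frac14,-\frac14,-\frac34$.

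Choose a smooth function $\chi=\sum_{l\ge1}\chi_l\sin l\theta$ on $(0,\pi)$ with compact support, with $0\le\chi\le1$, and with $\chi=1$ near $[\theta_1,\theta_4]$. Put $q_j(z)=1-2z\cos\theta_j+z^2$ and
$$\Phi_0(z)=\Big(\frac{q_2(z)q_4(z)}{q_1(z)q_3(z)}\Big)^{\gamma}\exp\Big(-\frac{\gamma\pi}2\sum_{l\ge1}\chi_lz^l\Big),\qquad\Phi_0(0)=1.$$
The argument of $q_j(e^{\iota\theta})$ is $\theta$ on $(0,\theta_j)$ and $\theta-\pi$ on $(\theta_j,\pi)$. So on the upper half circle
$$\arg\Phi_0=\gamma\pi\big(\mathbf 1_{(\theta_1,\theta_2)\cup(\theta_3,\theta_4)}-\chi/2\big).$$
As $\arg\Phi_0$ is bounded and harmonic, $|\arg\Phi_0|\le\gamma\pi/2$ in the disc. Let $s_j=(-1)^{j+1}$. The one-sided limits of the argument at $\theta_j$ show that
$$\Phi_0(z)^{s_j}=(a_j+o(1))(1-e^{-\iota\theta_j}z)^{-\gamma}\quad\text{as }z\to e^{\iota\theta_j},\qquad a_j>0.\tag{9}$$

By interpolation at the eight points $e^{\pm\iota\theta_l}$, choose real polynomials $P_j$ such that $P_j(e^{\iota\theta_l})$ equals $\iota$ for $l=j$ and $0$ otherwise. Fix $\tau_0>0$ so that $|\sum\tau_jP_j|\le\kappa\pi/8$ on the circle whenever all $|\tau_j|\le\tau_0$. For such real $\tau$ and small $\delta>0$, apply Step 1 to
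$$\Phi(z)=\Phi_0((1-\delta)z)\exp\sum_{j=1}^4\tau_jP_j(z).$$
Its phase satisfies $|\psi|\le\frac\pi2(\gamma+\frac\kappa4)<\frac\pi4+\varepsilon$. All estimates below are uniform in $\tau$ as $\delta\to0$.

Let $I_j\subset(0,\pi)$ be fixed disjoint closed intervals centred at $\theta_j$. Then $w^{\pm1}\le C\delta^{-\gamma}$ everywhere, $w\le C$ off $I_1\cup I_3$, and $w^{-1}\le C$ off $I_2\cup I_4$. At $\theta=\theta_j+\delta\xi\in I_j$, (9) gives
$$\delta^\gamma w^{s_j}\to a_j(1+\xi^2)^{-\gamma/2},\qquad\psi\to\tau_j+s_j\gamma\arctan\xi,$$
together with the bound $\delta^\gamma w^{s_j}\le C(1+\xi^2)^{-\gamma/2}$.

Put $v_j=\delta^\kappa w^{s_j}\mathbf 1_{I_j}$. Since $\gamma>1/2$, the measures $v_j^2\,d\theta$ have bounded mass and concentrate at $\theta_j$. By dominated convergence,
$$\langle v_j,v_j\sin\psi\rangle\to c_j\sin\tau_j,\qquad c_j=a_j^2\int_{\mathbb R}\frac{\cos(\gamma\arctan\xi)}{(1+\xi^2)^\gamma}\,d\xi>0.\tag{10}$$

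*Step 3: the inverses are nearly of rank two.* Let $\sigma=3\kappa/(2\gamma)<1$. The phase of $\Phi^{1-\sigma}$ has modulus at most $\frac\pi2(\frac12-\frac\kappa4)<\frac\pi4$, and $\sin\psi/\sin((1-\sigma)\psi)$ is bounded. Applying (8) to $\Phi^{1-\sigma}$ gives
$$w^{-1}Uw\sin\psi=w^{-\sigma}Sw^{\sigma},\qquad\|S\|\le C.$$
Multiplying this operator by $\mathbf 1_{I_2\cup I_4}$ on the left and by $\mathbf 1_{I_1\cup I_3}$ on the right therefore changes it by $O(\delta^{-\gamma\sigma})=o(\delta^{-2\kappa})$.

After multiplication by $\delta^{2\kappa}$, the four remaining blocks have kernels $v_j(\theta)\mathcal U(\theta,\theta')v_l(\theta')\sin\psi(\theta')$. By concentration, replacing $\mathcal U(\theta,\theta')$ with $\mathcal U(\theta_j,\theta_l)$ costs $o(1)$ in Hilbert–Schmidt norm. The same argument applies to $1/\Phi$. With sums over $j\in\{2,4\}$ and $l\in\{1,3\}$, we obtain in operator norm
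$$\begin{aligned}
\delta^{2\kappa}M(e^{\iota\psi})^{-1}&=-\sum\mathcal U(\theta_j,\theta_l)\langle\,\cdot\,,v_l\sin\psi\rangle v_j+o(1),\\
\delta^{2\kappa}M(e^{-\iota\psi})^{-1}&=\phantom{-}\sum\mathcal U(\theta_l,\theta_j)\langle\,\cdot\,,v_j\sin\psi\rangle v_l+o(1).
\end{aligned}$$
Consequently
$$\delta^{4\kappa}\big(M(e^{-\iota\psi})M(e^{\iota\psi})\big)^{-1}=F+o(1),\tag{11}$$
where $\|F\|\le C$ and the range of $F$ lies in $\operatorname{span}(v_2,v_4)$.

Put $x_j=\pi^{-1}c_j\sin\theta_j\sin\tau_j$. By (6) and (10), the matrix of $F$ on this span, in the basis $\cos(\theta_j/2)v_j$, tends to
$$\Gamma\operatorname{diag}(x_1,x_3)\,\Gamma^T\operatorname{diag}(x_2,x_4),\qquad\Gamma=\Big(\frac1{\cos\theta_j-\cos\theta_l}\Big)_{j,l}=\begin{pmatrix}-2&2\\-2/3&-2\end{pmatrix}.$$
The trace and the determinant of this limit are
$$4(x_1x_2+x_2x_3+x_3x_4)+\tfrac49x_1x_4\qquad\text{and}\qquad\tfrac{256}9x_1x_2x_3x_4.\tag{12}$$

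*Step 4: choice of the parameters.* For $t\in\mathcal T$ let $\alpha_0=4t_1$ and $\beta_0=1+t_2/2$. The equations
$$y_1+y_3=\frac{\alpha_0}{\beta_0},\qquad y_1y_3=-\frac{17}{32\beta_0}$$
have a real solution $y_1>0>y_3$ that is continuous in $t$. For a small fixed $\nu>0$, the values
$$(x_1,x_2,x_3,x_4)=\nu\big(\tfrac9{68}y_1,\ 2,\ \tfrac14y_3,\ -1\big)$$
come from a continuous $\tau(t)$ with $|\tau_j(t)|\le\tau_0$. The quantities in (12) become $\nu^2\alpha_0/\beta_0$ and $\nu^4/\beta_0$. Hence the two nonzero eigenvalues of $\nu^{-2}F$ tend to the reciprocals of the roots of $\omega^2-\alpha_0\omega+\beta_0$. These reciprocals have modulus at least $1/4$.

The operator $\nu^{-2}F$ has bounded norm and is the orthogonal sum of zero and a matrix of order at most four. Its resolvent is therefore uniformly bounded on the circle of radius $1/9$ and on a fixed large circle. Let $X$ be a perturbation of $\nu^{-2}F$ of small norm, and let $\Pi$ be its Riesz projection for the annulus between these circles. Then $\Pi$ has rank two, and $\operatorname{tr}(X\Pi)$ and $\operatorname{tr}(X^2\Pi)$ are uniformly close to their unperturbed values.

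Put $\rho=\delta^{2\kappa}/\nu$. By (11), this applies to $X=\rho^2(M(\bar\phi)M(\phi))^{-1}$ if we first fix $\delta$ small and then fix $\varepsilon_0$ small. Taking reciprocals gives (4). Finally, $\alpha$ and $\beta$ are real because $X$ is a real operator. ∎

## 4. Main results: the flipped matrix-sequences

**Theorem 1.** *Let $f$ be the symbol of a fixed finitely supported real PSF, and let $A_n=A_n(f)$ with reflective or anti-reflective BCs. The following hold with $C$ independent of $n$ and $\eta$.*

- **a)** *If $\{A_n\}_n$ is stable, then $\operatorname{it}(Y_nA_n,\eta)\le C(n^{d-1}+\log(1/\eta))$.*
- **b)** *If $\{A_n\}_n$ is stable, $d\ge2$, $f$ has no zeros and $|\arg f|\le\pi/4$, then $\operatorname{it}(Y_nA_n,\eta)\le C(n^{d-2}+\log(1/\eta))$. For $d=2$ this bound is independent of $n$.*
- **c)** *If the PSF is transversally symmetric and $\operatorname{Re}f>0$, then $\{A_n\}_n$ is stable and $\operatorname{it}(A_n,\eta)\le C(1+\log(1/\eta))$.*
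- **d)** *If the assumptions of Item c) hold and $|\arg f|\le\pi/4$, then also $\operatorname{it}(Y_nA_n,\eta)\le C(1+\log(1/\eta))$.*

**Proof.** For Item a), let $B=(Y_nA_n)^2$, and let $V$ consist of the vectors vanishing within distance $3m$ of the boundary. Its codimension is $O(n^{d-1})$. By (1), $B$ acts on $V$ as convolution with symbol $|f|^2$. Thus $\langle(B+x)u,u\rangle\ge\|A_nu\|^2\ge c\|u\|^2$ for $u\in V$ and $x\ge0$, and Lemma 1 applies.

For Item b), use the same $B$ and the subspace of Lemma 4, whose codimension is $O(n^{d-2})$.

For Items c) and d), let $B=A_n$ and $B=(Y_nA_n)^2$, respectively. It suffices to bound $(B+x)^{-1}$ uniformly for $x\ge0$, since Lemma 1 then applies with $r=0$. As before we may assume that $x$ is bounded.

Write $f$ as a polynomial in $z_i=\cos\theta_i$, $2\le i\le d$. Let $\mathcal B(\mathbf z)$ be the one-dimensional counterpart of $B+x$ with these variables frozen. It is a polynomial in $\mathbf z$ with uniformly bounded matrix coefficients. Lemma 4 in dimension one places no restriction on $u$ for large $n$. Hence $\mathcal B(\mathbf z)^{-1}$ is uniformly bounded on $[-1,1]^{d-1}$, and therefore on a fixed complex neighbourhood of this set.

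By the second fact of Section 3.1, $B+x$ arises from $\mathcal B$ by substituting $Q_n$, acting on axis $i$, for $z_i$. The holomorphic functional calculus gives
$$(B+x)^{-1}=\frac1{(2\pi\iota)^{d-1}}\oint\!\cdots\!\oint\mathcal B(\mathbf z)^{-1}\otimes(z_2-Q_n)^{-1}\otimes\dots\otimes(z_d-Q_n)^{-1}\,d\mathbf z,$$
with fixed contours around $[-1,1]$. The right side is uniformly bounded. ∎

We now show that the angle in Items b) and d) and the exponent in Item a) cannot be improved for $d=2,3$.

**Theorem 2.** *Let $d\in\{2,3\}$ and $\varepsilon>0$. There is a finitely supported, nonnegative, transversally symmetric PSF with sum one, whose symbol $f$ has no zeros and satisfies $|\arg f|<\pi/4+\varepsilon$, such that the following hold for every fixed $\eta\in(0,1)$.*

- **e)** *For all four BCs, $\{A_n^{BC}(f)\}_n$ is stable and $\operatorname{it}(A_n^{BC}(f),\eta)=O(1)$. For zero and periodic BCs, also $\operatorname{it}(Y_nA_n^{BC}(f),\eta)=O(1)$.*
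- **f)** *For reflective and for anti-reflective BCs, there are $c_\eta,C_\eta>0$ such that, for all large $n$,*
$$c_\eta n^{d-1}\le\operatorname{it}(Y_nA_n(f),\eta)\le C_\eta n^{d-1}.$$
- **g)** *The function $|f|$ is a trigonometric polynomial, even in every variable. The bounds of Item f) also hold for $Y_nA_n(f)A_n(|f|)^{-1}$, although all but $O(n^{d-1})$ of its eigenvalues equal $\pm1$.*

**Proof.** We may assume $\varepsilon<\pi/4$. Take $\rho,\varepsilon_0,\psi$ from Lemma 5.

*Step 1: the PSF and Item e).* For $d=3$ put $t=(2\cos\theta_2,2\cos\theta_3)$ and $\mathcal T_3=\mathcal T$. For $d=2$ put $t=(2\cos\theta_2,0)$ and $\mathcal T_2=[-1,1]\times\{0\}$. Extend $\psi$ to $t\in[-2,2]^2$ by projecting $t$ to the nearest point of $\mathcal T$.

The function $e^{\iota\psi(\theta_1,t)/2}$ is continuous on the $d$-torus, has real Fourier coefficients, and is even in $\theta_2,\dots,\theta_d$. Its values lie in the convex sector
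$$\Sigma=\{z\ne0:|\arg z|<\pi/8+\varepsilon/2\}.$$
Let $q_0$ be a Fejér mean of it, of degree at most $m_0$ in each variable. It has the same properties and converges uniformly as $m_0\to\infty$.

Let $F_N(\theta)=\sum_{|j|<N}(1-|j|/N)e^{\iota j\theta}\ge0$ be the Fejér kernel. For $N>2m_0$ define
$$q=q_0+2^dF_N(\theta_2)\prod_{i\ne2}F_{2m_0+1}(\theta_i),\qquad f=q^2 .$$
The coefficients of $q_0$ have modulus at most $1$. Those of the added term are nonnegative, and at least $1$ on $\{-m_0,\dots,m_0\}^d$. So $q$ and $f$ have nonnegative coefficients. The added term is a nonnegative function, so $q$ takes values in $\Sigma$. Hence $f$ has no zeros and $|\arg f|<\pi/4+\varepsilon$. Also $|f|=q\bar q$ is a trigonometric polynomial, even in every variable.

Let $g$ be either $1$ or $|f|$. Write $f_t,g_t$ for the resulting functions of $\theta_1$; they depend polynomially on $t$. On $\mathcal T_d$ we have $F_N(\theta_2)\le4/N$. Choosing first $m_0$ and then $N$ large, we obtain for both choices of $g$
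$$\|\phi_t-e^{\iota\psi(\cdot,t)}\|_\infty\le\varepsilon_0\quad(t\in\mathcal T_d),\qquad\text{where }\phi_t=f_t/g_t.$$
The required PSF has symbol $f/f(\mathbf 0)$. Scaling does not affect iteration counts, so we continue with $f$.

Item e) for R and AR follows from Item c). For Z and P, the symmetric part of $A=A_n^{BC}(f)$ is at least $(\min\operatorname{Re}f)I$, and $(Y_nA)^2=A^TA$. So Lemma 1 applies with $r=0$ to both $A$ and $(Y_nA)^2$.

Lemma 5 now gives real functions $\alpha(t),\beta(t)$ on $\mathcal T_d$ satisfying (4). They extend holomorphically to a complex neighbourhood of $\mathcal T_d$, because $M(\phi_t(-\,\cdot))M(\phi_t)$ and its Riesz projection do. We shall use the four roots of
$$\zeta^4-\alpha(t)\zeta^2+\beta(t)=0.\tag{13}$$
By (4) they are bounded away from zero and have modulus less than $2.1$.

*Step 2: passage to finite $n$.* We claim that, for $t\in\mathcal T_d$, either BC and either sign, every root of (13) is within $Ce^{-cn}$ of an eigenvalue of
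$$\pm\rho^{-1}Y_nA_n(f_t)A_n(g_t)^{-1},\tag{14}$$
with constants independent of $t$.

Consider R first, and let $|\lambda|\le3\rho$. On $\ell^2(\mathbb Z)$ let $L(\cdot)$ denote convolution, and let $(Ju)_j=u_{1-j}$. Since $|\phi_t|>1/2>3\rho$, the pencil $\mathcal L=JL(f_t)-\lambda L(g_t)$ has the inverse
$$\big(JL(f_t)+\lambda L(g_t)\big)\,L\big(1/(|f_t|^2-\lambda^2g_t^2)\big).$$
Identify indices modulo $n$. The periodic pencil $\mathcal L_n=Y_nA_n^{\rm P}(f_t)-\lambda A_n^{\rm P}(g_t)$ is inverted by the same formula with periodized Fourier coefficients. Let $G$ and $G_n$ be the blocks of the two inverses with indices in $\{1-m,\dots,m\}$. The Fourier coefficients decay exponentially, uniformly in $\lambda$ and $t$, so $\|G_n-G\|\le Ce^{-cn}$.

The reflective pencil $Y_nA_n^{\rm R}(f_t)-\lambda A_n^{\rm R}(g_t)$ equals $\mathcal L_n+E$, where $E=E(\lambda,t)$ is supported on this block and is independent of $n$. It is singular exactly at the zeros of $\Delta_n=\det(I+G_nE)$. Likewise $\Delta=\det(I+GE)$ vanishes exactly when $\mathcal L+E$ is not invertible. We have $|\Delta_n-\Delta|\le Ce^{-cn}$.

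The operator $\mathcal L+E$ corresponds to cutting $\mathbb Z$ between $0$ and $1$ and reflecting on both sides. In the coordinates $((u_j)_{j\ge1},(u_{1-j})_{j\ge1})$ it is
$$\begin{pmatrix}-\lambda&M(\bar\phi_t)\\M(\phi_t)&-\lambda\end{pmatrix}\begin{pmatrix}M(g_t)&0\\0&M(g_t)\end{pmatrix}.$$
For $\lambda\ne0$ it fails to be invertible exactly when $\lambda^2$ is in the spectrum of $M(\bar\phi_t)M(\phi_t)$. By Lemma 5, $\Delta(\rho\zeta)=0$ for each root $\zeta$ of (13), and $\Delta$ has no zeros on $|\lambda|=3\rho$.

The number $N_0$ of zeros $z_i$ of $\Delta$ inside this circle is thus independent of $t$. Compactness and the minimum modulus principle give $|\Delta(\lambda)|\ge c\prod|\lambda-z_i|$ in the disc. Among the circles about $\rho\zeta$ with radii $s,3s,\dots,(2N_0+1)s$, one stays at distance at least $s$ from all the zeros. Choose $s$ exponentially small in $n$, but with $cs^{N_0}>\max|\Delta_n-\Delta|$. Rouché's theorem gives a zero of $\Delta_n$ inside that circle.

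This proves the claim for R. The sign is immaterial because (13) is even in $\zeta$. For AR, (2) gives
$$D\big(Y_nA_n^{\rm AR}(f_t)-\lambda A_n^{\rm AR}(g_t)\big)=-\big(Y_{n-1}A_{n-1}^{\rm R}(f_t)+\lambda A_{n-1}^{\rm R}(g_t)\big)D .$$
Since $D$ is onto, the pencil on the left is singular whenever the one on the right is. The claim follows.

*Step 3: one eigenvalue from each block.* Put $\mathcal D=\alpha^2-4\beta$, and take $\sqrt{\mathcal D}$ in $[0,\infty)\cup\iota[0,\infty)$. The numbers $\omega_\pm=(\alpha\pm\sqrt{\mathcal D})/2$ lie in the closed upper and lower half-planes, respectively, away from zero. On each of these sets the square root has a Lipschitz branch. We obtain continuous branches $\zeta_0(t),\dots,\zeta_3(t)$ of the roots of (13).

For real $\mathcal D,\mathcal D'$ we have
$$|\sqrt{\mathcal D}+\sqrt{\mathcal D'}|\ge\max\big(|\sqrt{\mathcal D}|,\,|\sqrt{\mathcal D}-\sqrt{\mathcal D'}|\big).$$
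Multiply by $|\sqrt{\mathcal D}-\sqrt{\mathcal D'}|$ and use that $\alpha$ and $\beta$ are Lipschitz. It follows that $R=|\zeta_l(t)-\zeta_l(t')|$ satisfies
$$R\big(R+|\mathcal D(t)|^{1/2}\big)\le C|t-t'|.\tag{15}$$

Let $B_n=\rho^{-1}Y_nA_n(f)A_n(g)^{-1}$. By (3), $B_n|_{E_{\mathbf j}}$ is a matrix (14), with parameter $t_{\mathbf j}$ given by $\theta_i=\vartheta_{j_i}$. Call $\mathbf j$ a *node* if $t_{\mathbf j}\in\mathcal T_d$, and give it the label $l=j_2\bmod4$. Every $t\in\mathcal T_d$ is within $C/n$ of a point $t_{\mathbf j}$ of each label.

By Step 2, for each node we can choose an eigenvalue $\lambda_{\mathbf j}$ of $B_n|_{E_{\mathbf j}}$ within $Ce^{-cn}$ of $\zeta_l(t_{\mathbf j})$. We shall prove that, for some $c_0>0$,
$$\max_{\mathbf j}|p(\lambda_{\mathbf j})|\ge1-C\,(k/n^{d-1})^{1/4}\qquad(p\in\mathcal P_k,\ \ 1\le k\le c_0n^{d-1}).\tag{16}$$
The two cases are modelled on the sampling theorems of Bernstein and Cartwright on a line and of Pólya on a lattice. Here the spacing also degenerates where two branches collide.

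*Step 4: proof of (16) for $d=2$.* Regard $t$ as a number in $[-1,1]$. By (4), $\mathcal D(0)<0<\mathcal D(\pm0.6)$. Let $(t_-,t_+)$ be the component of $\{\mathcal D<0\}$ containing $0$. At its endpoints $|\alpha|=2\sqrt\beta>1.8$, so $\alpha(t_-)<0<\alpha(t_+)$.

On $[t_-,t_+]$, the point $\omega_+$ therefore travels from the negative to the positive real axis through the upper half-plane, with $|\omega_+|^2=\beta>0.9$. The four branches together trace a closed curve that winds around the disc $|\zeta|\le1/2$. Let $\mu$ be the maximum of $|p|$ on this curve, attained at the parameter $t_0$. By the maximum principle $|p|\le\mu$ on the disc. Hence
$$\mu\ge1,\qquad|p(\zeta)|\le8^k\mu\quad(|\zeta|\le4).\tag{17}$$

Fix $\delta_1\le1/10$ so that $\alpha,\beta$ are holomorphic near the rectangle $[-1,1]+\iota[-\delta_1,\delta_1]$, and so that the roots of (13) have modulus at most $3$ there. Let $\mathcal C(t)$ be the companion matrix of (13), and let $v(t)$ be the spectral radius of
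$$X(t)=e^{-100k(t-t_0)^2}p(\mathcal C(t)).$$
The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [19]. By (17), $v\le(8e)^k\mu$ on the rectangle, and $v\le(8e^{-3})^k\mu<\mu$ where $|\operatorname{Re}t|\ge0.8$.

Thus $\mu'=\max_{[-1,1]}v\ge\mu$ is attained at some $t_*\in[-0.8,0.8]$, by the eigenvalue of $X(t_*)$ belonging to some branch $\zeta_l$. The maximum principle on the upper and lower halves of the rectangle gives $v(t)\le\mu'e^{Ck|\operatorname{Im}t|}$.

Consequently the characteristic polynomial of $X(t)/\mu'$ has bounded holomorphic coefficients on $|t-t_*|\le\delta_1/k$. If $c_0$ is small, Cauchy's estimate shows that they vary by $O(k/n)$ for $|t-t_*|\le C/n$. For such $t$, all four roots lie in four discs of radius $C(k/n)^{1/4}$ about the roots at $t_*$. A root that is continuous in real $t$ stays in one component of their union, and so moves by at most eight times this radius.

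At a node of label $l$ within $C/n$ of $t_*$, we therefore have
$$|p(\zeta_l(t_{\mathbf j}))|\ge\mu\big(1-C(k/n)^{1/4}\big).$$
By (17), $|p'|\le8^k\mu$ on $|\zeta|\le3$. Passing to $\lambda_{\mathbf j}$ costs at most $C8^ke^{-cn}\mu$, which is absorbed in the error term when $c_0$ is small. Since $\mu\ge1$, (16) follows.

*Step 5: proof of (16) for $d=3$.* Write $z=x+\iota y$, $P(z)=p(e^z)$ and $S=\frac12\sin2y$. We use the weight
$$\varphi(z)=4\cdot20^5\,(x^6-15x^4S^2+75x^2S^4)=20^5\big(x^6+3x^2(x^2-10S^2)^2\big).$$
It is nonnegative, vanishes for $x=0$, and is at least $x$ for $x\ge1/20$. From $(S^2)''=2-16S^2$ and $(S^4)''=12S^2-64S^4$ we compute its Laplacian:
$$\nabla^2\varphi=4\cdot20^5\,S^2\,(720x^2+240x^4+150S^2-4800x^2S^2).\tag{18}$$
The factor $S^2$ will compensate for the wider spacing of the $\lambda_{\mathbf j}$ near the two axes.

Let $\mu=\max_{x=0}|P|\ge1$. Then $|P(z)|\le\mu e^{k\max(x,0)}$. So $|P|e^{-k\varphi}$, which is periodic in $y$, attains its global maximum $\mu'\ge\mu$ at a point $z_0=x_0+\iota y_0$ with $0\le x_0\le1/20$.

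Put $\alpha_*=2\operatorname{Re}e^{2z_0}\in[-2.3,2.3]$ and $\beta_*=e^{4x_0}\in[1,1.3]$. By (4), the map
$$t\mapsto t-\big((\alpha(t)-\alpha_*)/4,\ 2(\beta(t)-\beta_*)\big)$$
sends $\mathcal T$ into itself. At a fixed point $t$, given by Brouwer's theorem, we have $\alpha(t)=\alpha_*$ and $\beta(t)=\beta_*$. Hence $e^{z_0}=\zeta_l(t)$ for some $l$, and $|\mathcal D(t)|^{1/2}\ge2|\sin2y_0|$.

Take a node of label $l$ within $C/n$ of $t$. By (15), $\lambda_{\mathbf j}=e^{z_1}$ for some $z_1$ such that $R=|z_1-z_0|$ satisfies
$$R\,(R+|\sin2y_0|)\le C/n.$$
If $R=0$ we are done. Otherwise let $H$ be harmonic in the disc $|z-z_0|<2R$, with the boundary values of $\varphi$. By (18), on this disc
$$k|\varphi-H|\le kR^2\sup|\nabla^2\varphi|\le Ck/n^2=:\epsilon .$$

Let $\tilde H$ be a harmonic conjugate of $H$, and put $\Psi=Pe^{-k(H+\iota\tilde H)-\epsilon}/\mu'$. This function is holomorphic, and $|\Psi|\le1$. We choose the additive constant in $\tilde H$ so that $\Psi(z_0)$ is positive; then $\Psi(z_0)\ge e^{-2\epsilon}$. Harnack's inequality for $1-\operatorname{Re}\Psi$ gives $|\Psi(z_1)|\ge1-6\epsilon$. Finally, since $\varphi\ge0$,
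$$|p(\lambda_{\mathbf j})|\ge|P(z_1)|e^{-k\varphi(z_1)}\ge\mu'|\Psi(z_1)|\ge1-Ck/n^2 .$$
This implies (16).

*Step 6: Items f) and g).* Take $k=\lfloor c_\eta n^{d-1}\rfloor$, with $c_\eta\le c_0$ so small that the right side of (16) exceeds $\eta$. Lemma 2 gives a real unit vector $\mathbf b$ with $r_k(B_n,\mathbf b)>\eta$. The choices $g=1$ and $g=|f|$ give the lower bounds in Items f) and g). The upper bound in Item f) is Item a).

It remains to finish Item g). Changing the BCs affects only $O(n^{d-1})$ rows. So the invertible matrix $B=Y_nA_n(f)A_n(|f|)^{-1}$ differs by a matrix of rank $r=O(n^{d-1})$ from the involution $Y_nA_n^{\rm P}(f)A_n^{\rm P}(|f|)^{-1}$. Hence at least $n^d-2r$ eigenvalues of $B$ equal $\pm1$. Moreover $\operatorname{rank}(B^2-I)\le2r$, so the minimal polynomial of $B$ has degree at most $4r+2$. GMRES terminates within that many steps. ∎

**Remark 1 (MINRES).** The lower bounds hold for every method whose $k$-th residual is $p(B)\mathbf b$ with $p\in\mathcal P_k$. This includes restarted GMRES. It also includes the MINRES recurrences applied to the nonsymmetric flipped matrix, as in [6].

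**Remark 2 (Noisy data).** The delay is not confined to special right-hand sides. Let $\mathbf b$ be any fixed vector plus Gaussian white noise of variance $\sigma^2>0$ per pixel. If $w_{\mathbf j}$ is a unit left eigenvector of $B_n$ for $\lambda_{\mathbf j}$, then
$$\|p(B_n)\mathbf b\|\ge|p(\lambda_{\mathbf j})|\,|w_{\mathbf j}^*\mathbf b|,\qquad\Pr(|w_{\mathbf j}^*\mathbf b|\le s)\le Cs/\sigma .$$
By (16) and a union bound over the nodes, with probability $1-O(1/n)$ the flipped residual stays above $\frac12\sigma n^{-d}$ for $cn^{d-1}$ steps. By Item c), unflipped GMRES reaches this level in $O(\log n)$ steps whenever $\|\mathbf b\|/\sigma$ is polynomially bounded in $n$.

**Remark 3 (Scope).** The distribution result of [6] applies to our PSF, so Theorem 2 shows that this result cannot by itself guarantee fast convergence. Our theorems concern the solution of the linear system. They do not address the quality of early-stopped reconstructions, and the level in Remark 2 is far below the noise norm. The support of the PSF, the bound on the condition numbers, and the size from which the lower bound applies all depend on $\varepsilon$. We have not estimated them, and they may be very large.

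## 5. Conclusions

For a fixed finitely supported PSF with reflective or anti-reflective BCs and bounded condition numbers, flipping gives size-independent GMRES convergence on images when the symbol has no zeros and its phase is at most $\pi/4$ in modulus. For transversally symmetric PSFs the same is true in every dimension. In any wider sector, and for $d=2,3$, flipping can raise the worst-case count from $O(1)$ to the largest possible order $n^{d-1}$. This happens for a nonnegative PSF, and the preconditioner $A_n(|f|)$ does not repair it.

The following questions are left open:

- whether the exponent $d-1$ is attained for $d\ge4$, and whether the exponent $d-2$ in Item b) is attained for $d=3$;
- how small the support and the condition number in Theorem 2 can be, and whether measured PSFs show the same behaviour;
- whether the lower bound extends to the circulant preconditioners of [4], which do not preserve the decomposition (3).

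## References

[1] E. L. Basor and T. Ehrhardt, *Factorization theory for a class of Toeplitz + Hankel operators*, J. Operator Theory, 51 (2004), pp. 411–433.

[2] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:2005.12960.

[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955 (2026).

[4] M. Donatelli, P. Ferrari, and S. Gazzola, *Symmetrization techniques in image deblurring*, Electron. Trans. Numer. Anal., 59 (2023), pp. 157–178.

[5] P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen, and S. Serra-Capizzano, *The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1066–1086.

[6] P. Ferrari, I. Furci, and S. Serra-Capizzano, *Flipped structured matrix-sequences in image deblurring with general boundary conditions*, arXiv:2402.12059 (2024).

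[7] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[8] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[9] H. Helson and G. Szegő, *A problem in prediction theory*, Ann. Mat. Pura Appl., 51 (1960), pp. 107–138.

[10] M. Huhtanen and O. Nevanlinna, *Minimal decompositions and iterative methods*, Numer. Math., 86 (2000), pp. 257–281.

[11] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

[12] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[13] M. Mazza and J. Pestana, *The asymptotic spectrum of flipped multilevel Toeplitz matrices and of certain preconditionings*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 1319–1336.

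[14] M. K. Ng, R. H. Chan, and W.-C. Tang, *A fast algorithm for deblurring models with Neumann boundary conditions*, SIAM J. Sci. Comput., 21 (1999), pp. 851–866.

[15] J. Pestana and A. J. Wathen, *A preconditioned MINRES method for nonsymmetric Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 273–288.

[16] S. Serra-Capizzano, *A note on antireflective boundary conditions and fast deblurring models*, SIAM J. Sci. Comput., 25 (2003), pp. 1307–1325.

[17] S. Serra-Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 431–439.

[18] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[19] E. Vesentini, *On the subharmonicity of the spectral radius*, Boll. Un. Mat. Ital. (4), 1 (1968), pp. 427–429.
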